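# The Mixing Rate Sets the Exponent for Estimating Sizes of Zipfian Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Katzir, Liberty, Somekh and Cosma estimate the number of users $n$ of a network with Zipfian degrees (parameter 2, maximal degree $\Theta(\sqrt n)$) from $O(n^{1/4}\log n)$ random walk samples. We determine how far this can be improved when, as in their setting, one API query returns a user's entire friend list.

The answer depends on the mixing rate $\lambda$, the second largest absolute eigenvalue of the walk. For every fixed $\lambda\in(0,1)$, the worst-case number of queries needed to estimate $n$ within 25% on such networks of mixing rate at most $\lambda$ is
$$n^{\lambda/(2+2\lambda)}$$
up to polylogarithmic factors. Thus every constant spectral gap permits a polynomial saving. At gap $1/\log n$, the original estimator is optimal up to polylogarithmic factors. The lower bound holds for adaptive crawlers that know the exact degree distribution.

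Both results follow from bounds for general degree sequences. The general lower bound assumes that nodes of low degree hold a small share of the total degree.

**Keywords:** Size Estimation, Query Complexity, Expander Graph, Degree Sequence, Social Network

## 1. INTRODUCTION

An outsider who wants to know the size of an online social network has to work through its public API. Each query downloads the friend list of one user, and queries are rationed. Katzir, Liberty, Somekh and Cosma [KLSC14] showed that the bias of a random walk towards popular users helps in this task, because it makes repeated samples more likely. Their main example is the Zipfian degree distribution with parameter 2 and maximal degree $\Theta(\sqrt n)$. There, counting repeats needs $O(n^{1/4}\log n)$ samples, compared with $\Theta(\sqrt n)$ under uniform sampling.

That estimator uses only the identities and degrees of the sampled nodes, and it is optimal among estimators that use nothing else [KMV17]. A crawler sees much more, since a single query can return $\sqrt n$ names. It is natural to ask whether these names help on every rapidly mixing network, or whether the edges can be arranged to make them useless.

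We show that the mixing rate $\lambda$ decides this question. In the bound of [KLSC14], $\lambda$ affects only the number of walk steps between samples. In the optimal bound it appears in the exponent. For fixed $\lambda$, the worst-case query complexity on Zipfian networks is $n^{\lambda/(2+2\lambda)}$ up to polylogarithmic factors. For example, it is $n^{1/6}$ at $\lambda=1/2$ and $n^{1/8}$ at $\lambda=1/3$. The exponent $1/4$ is the limit as $\lambda\to1$, and it is already reached at $\lambda=1-1/\log n$.

The upper bound has a short explanation. Expansion forces edges inside any set of nodes that holds more than a $\lambda/(1+\lambda)$ share of the total degree. Hence many edges join two popular users, and both ends of such an edge are likely to be sampled early.

Most of the work is in the lower bound. Given a degree sequence, we build simple graphs with exactly these degrees and mixing rate at most $\lambda$, in which popular users avoid each other almost as much as expansion allows. The graphs consist of small blocks, and a query reveals only a few blocks. The construction also shows which maximal degrees a Zipfian network of mixing rate at most $\lambda$ can have: the threshold exponent is $(1+\lambda)/2$.

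Section 2 gives the model and prior work. Sections 3 and 4 prove the upper and lower bounds for general degree sequences. Section 5 applies them to Zipfian networks, and Section 6 concludes. The concentration calculations are in the Appendix.

## 2. BACKGROUND AND PRIOR WORK

Graphs are simple and undirected, and logarithms are natural. A *degree sequence* $\mathbf d$ is a list of integers $n>d_1\ge\dots\ge d_n\ge1$ with even sum $D$. Its *doubling* lists every entry twice, so it has $2n$ entries and the same degree distribution.

The stationary distribution of the simple random walk is $p_v=d_v/D$. If $1=\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of the walk, its *mixing rate* is $\max(|\lambda_2|,|\lambda_n|)$ [Lov93].

A *crawler* is a randomized adaptive algorithm that starts with the name of one seed node. It may query any node whose name it has seen, and it receives the names of all that node's neighbors. Names are arbitrary.

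In [KLSC14] it is shown that $O(1/\|p\|_2+D/n)$ stationary samples suffice for constant accuracy. Kanade, Mallmann-Trenn and Verdugo [KMV17] match this bound, both for stationary samples and for crawlers that pay for each neighbor separately. They leave open the model in which a whole list has unit cost. We borrow their device of comparing a sequence with its doubling.

Ben-Hamou, Oliveira and Peres [BOP18] find the optimal dependence on the relaxation time for estimators that observe random walk trajectories. Their lower bounds place gadgets on a random expander and use a birthday argument, as ours does.

Neighbor lists are known to help in practice. Kurant, Butts and Markopoulou [KBM12] count edges between sampled nodes, and Hardiman and Katzir [HK13] count common neighbors. Our estimator is an induced edge estimator in the sense of [KBM12], restricted to edges with a large degree product.

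Rigorous bounds for full neighborhood access appear in [TT22, BCS25]. In particular, Beretta, Chakrabarty and Seshadhri [BCS25] count induced edges between degree classes. Given uniform node samples, they show that about $\sqrt{n/\bar d}$ queries are necessary and sufficient for estimating $n$, where $\bar d=D/n$. On Zipfian networks this upper bound is $n^{1/2-o(1)}$, and their hard instances are disjoint unions of cliques. For crawlers on graphs of mixing time $t_{\rm mix}$, Chierichetti and Haddadan [CH18] prove a lower bound of $\Omega(t_{\rm mix}\bar d)$. This is only polylogarithmic for our parameters.

For neighbor-list queries on rapidly mixing Zipfian networks, we know of no earlier worst-case exponent below $1/4$ and no earlier polynomial lower bound.

## 3. HEAVY EDGE COUNTING

Both of our bounds are expressed through one quantity. Let $F_u=(d_1+\dots+d_u)/D$, and define
$$g_\lambda(s,t)=st-\lambda^2(1-s)(1-t),$$
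$$W(\tau)=\max\{d_ud_v:\ g_\lambda(F_u,F_v)\ge\tau\}.$$
Here $\tau\le1$ may be negative, and $u=v$ is allowed. On $[0,1]^2$, the function $g_\lambda$ is nondecreasing and 1-Lipschitz in each variable. Note that $W$ depends only on $\mathbf d$ and $\lambda$.

**LEMMA 1.** *Let $0<\tau\le1$. In a graph of mixing rate at most $\lambda$, at least a $\tau/2$ fraction of the edges have degree product at least $W(\tau)$. Moreover, $W(\tau)\le2D/\tau$.*

PROOF. Let $u,v$ attain $W(\tau)$. Put $S=\{1,\dots,u\}$, $T=\{1,\dots,v\}$, $s=F_u$ and $t=F_v$. Let $e(S,T)$ count the adjacent ordered pairs in $S\times T$. The expander mixing lemma [Chu97], followed by the inequality of arithmetic and geometric means, gives
$$\frac{e(S,T)}D\ \ge\ st-\lambda\sqrt{st(1-s)(1-t)}\ \ge\ \frac{g_\lambda(s,t)}2\ \ge\ \frac\tau2 .$$
All these pairs have degree product at least $d_ud_v$. The last claim follows from $e(S,T)\le|S||T|\le D^2/(d_ud_v)$. □

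The estimator has two parameters, $\tau$ and $r$. A stationary node together with a uniformly chosen neighbor is a uniform edge. We first draw $r_0=\lceil8/\tau\rceil$ such edges and let $\omega$ be their largest degree product. An edge is *heavy* if its degree product is at least $\omega$. Let $\mu$ be the fraction of edges that are heavy.

Next we draw independent stationary nodes $x_1,\dots,x_r,y_1,\dots,y_r$, and a uniform neighbor $z_j$ of each $x_j$. Put $Y(u,v)=1/(d_ud_v)$ if $uv$ is a heavy edge, and $Y(u,v)=0$ otherwise. We record
$$\psi_{-1}=\sum_j\frac1{d_{x_j}},\qquad R=\#\{j:\ x_jz_j\text{ is heavy}\},\qquad C=\sum_{j,j'}Y(x_j,y_{j'}).$$
Given $\omega$, their expectations are $rn/D$, $r\mu$ and $r^2\mu/D$. This suggests the estimator
$$\hat n=\psi_{-1}R/C ,$$
with an arbitrary output if $C=0$.

**THEOREM 1.** *There is an absolute constant $c$ with the following property. Let $\varepsilon,\tau\in(0,1]$. On every graph of mixing rate at most $\lambda$, we have $|\hat n-n|\le\varepsilon n$ with probability at least $0.91$, provided that*
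$$r\ \ge\ \frac c\varepsilon\sqrt{\frac{D}{\tau W(\tau)}}+\frac c{\varepsilon^2}\Big(\frac1\tau+\frac Dn\Big).$$

PROOF. By Lemma 1, $\Pr[\omega<W(\tau)]\le(1-\tau/2)^{r_0}\le e^{-4}<0.02$.

Call an edge rare if less than a $\tau/450$ fraction of the edges have a degree product at least as large as its own. Rare edges form at most a $\tau/450$ fraction of all edges. The event $\mu<\tau/450$ requires one of the first $r_0\le9/\tau$ edges to be rare, so it has probability at most $0.02$.

Now fix $\omega\ge W(\tau)$ with $\mu\ge\tau/450$. Appendix A shows that
$$\frac{\mathrm{Var}(\psi_{-1})}{\mathbb E^2[\psi_{-1}]}+\frac{\mathrm{Var}(R)}{\mathbb E^2[R]}+\frac{\mathrm{Var}(C)}{\mathbb E^2[C]}\ \le\ \frac D{nr}+\frac3{r\mu}+\frac D{r^2\mu\omega}.\tag{1}$$
For large $c$ this is at most $\varepsilon^2/500$. By Chebyshev's inequality, all three variables are within a factor $1\pm\varepsilon/5$ of their means with probability at least $0.95$. In that case $|\hat n-n|\le\varepsilon n$. □

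### 3.1 Running the estimator through the API

A walk of length $\ell$ from any seed ends within total variation distance $n^{3/2}\lambda^\ell$ of $p$ [Lov93]. Using a separate walk for each sample, a crawler therefore succeeds with probability $0.9$ after
$$O\big(r\log(nr)/(1-\lambda)\big)$$
queries.

The crawler need not know the first term in the bound on $r$. It can start from the second term and double $r$ until $\omega C\ge c/\varepsilon^2$. To see this, note that $\mathbb E[\omega C]=r^2\mu\omega/D$ quadruples in each round. By Markov's inequality, the probability of stopping while this mean is below $c/(100\varepsilon^2)$ is less than $0.02$. Over all later rounds, the bounds (1) sum to $O(\varepsilon^2/c)$. For large $c$, these rounds are therefore all accurate with probability $0.97$, and the crawler then stops by the first round whose mean exceeds $2c/\varepsilon^2$. Thus upper bounds on $\lambda$, $\log n$ and the average degree suffice.

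## 4. A LOWER BOUND FOR ALL CRAWLERS

The next theorem has the same leading quantity as Theorem 1, with $-\tau$ in place of $\tau$.

**THEOREM 2.** *There is an absolute constant $c_0$ with the following property. Let $\mathbf d$ be a degree sequence, let $0<\lambda<1$ and $0<\tau\le\lambda^2$, and put $K=c_0\tau^{-3}\log^2n$. Suppose that the entries of $\mathbf d$ smaller than $K$ sum to at most $\tau D/100$, and that*
$$q=\Big\lfloor\frac1K\sqrt{\frac D{W(-\tau)}}\Big\rfloor\ \ge\ 1 .$$
*Then both $\mathbf d$ and its doubling are realized by graphs of mixing rate at most $\lambda$. No crawler making at most $q$ queries estimates the size of every such graph within a factor $1\pm1/4$ with probability $2/3$. This remains true if the crawler may also draw stationary or uniform nodes, at a cost of one query each.*

The proof occupies the rest of this section. Throughout, we use
$$W=W(-\tau),\quad\theta=\tau/100,\quad\nu=\sqrt{\lambda^2-20\theta},\quad L=\log(2n),\quad k=\lceil400L/\theta\rceil .$$
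Thus $\theta\le1/100$ and $\nu\ge\sqrt\theta$. We choose $c_0$ so that $K\ge200k^2/\theta$.

Let $M$ be the largest even integer not exceeding $\theta D/(KW)$, and put $D_0=D/M$. Since $\theta D/(KW)\ge\theta Kq^2\ge200k^2q^2$, we have
$$M\ge100k^2q^2,\qquad D_0\ge KW/\theta\ge Kd_1/\theta .\tag{2}$$
The last inequality uses $g_\lambda(F_1,F_n)\ge0$, which gives $W\ge d_1$.

A node is *low* if its degree is below $K$, and *high* otherwise.

### 4.1 The extremal wiring

Think of $s\in[0,1]$ as a position in the degree order, with the largest degrees near $0$. The proof of Lemma 1 forces edges between $[0,s]$ and $[0,t]$ whenever $g_\lambda(s,t)>0$. We show that a single wiring leaves all the other such rectangles empty, without increasing the mixing rate. Its distribution function is a known copula, family (4.2.7) in [Nel06].

A symmetric probability measure $\pi$ on $[0,1]^2$ with uniform marginals defines a self-adjoint contraction $P$ on $L^2[0,1]$ by $\langle f,Pf'\rangle=\int f(s)f'(t)\,d\pi$. This operator fixes the constant functions.

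**LEMMA 2.** *There is a symmetric probability measure $\pi$ on $[0,1]^2$ with uniform marginals such that:*

1. *its operator has norm at most $\nu$ on functions of mean zero;*
2. *it has a density bounded by $2/\theta$;*
3. *if $\pi([0,s]\times[0,t])>0$, then $g_\nu(s,t)\ge-2\theta$.*

PROOF. Put $\chi(s)=s+\nu^2(1-s)$ and $t_s=1-s/\chi(s)$. Then $g_\nu(s,t)=\chi(s)(t-t_s)$, so
$$\max(g_\nu(s,t),0)=\int_0^t\varphi_s,\qquad\text{where }\varphi_s=\chi(s)\mathbf 1_{(t_s,1]}.$$
As $s$ grows, $\chi(s)$ increases and $t_s$ decreases. Hence $\varphi_s$ is pointwise nondecreasing in $s$, with $\varphi_0=0$ and $\varphi_1=1$ almost everywhere. It follows that $\max(g_\nu,0)$ is the distribution function of a symmetric measure $\pi_0$ with uniform marginals. Its operator $P_0$ satisfies $P_0\mathbf 1_{[0,s]}=\varphi_s$.

For $s\le s'$ we have
$$\langle\varphi_s,\varphi_{s'}\rangle=\chi(s)\chi(s')(1-t_s)=s\chi(s')=ss'+\nu^2(s-ss').$$
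So $\mathrm{Cov}(P_0f,P_0f')=\nu^2\,\mathrm{Cov}(f,f')$ for indicators of initial intervals. By linearity and density this holds on all of $L^2$. Thus $P_0$ has norm $\nu$ on functions of mean zero.

Cut $[0,1]^2$ into an $m\times m$ grid with $m=\lceil1/\theta\rceil$. Obtain $\pi$ by spreading the $\pi_0$-mass of each square evenly over that square. The operator of $\pi$ is $EP_0E$, where $E$ averages over grid intervals. This gives property 1. Each square has mass at most $1/m$, so the density is at most $m\le2/\theta$. Finally, the upper right corner of a square of positive mass has $g_\nu>0$, and property 3 follows from monotonicity and the Lipschitz bound. □

### 4.2 Dividing the nodes into blocks

Deal the nodes of even degree cyclically to blocks $V_1,\dots,V_M$, in index order. Group the nodes of odd degree into consecutive pairs, and deal the pairs in the same way. Every block then has an even total degree.

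When a nonincreasing nonnegative sequence is dealt cyclically, the pile sums differ by at most its first term. Hence, for every nonincreasing $f\ge0$ and all $i,j$,
$$\Big|\sum_{v\in V_i}f(v)-\sum_{v\in V_j}f(v)\Big|\le3f(1).\tag{3}$$
Every interval $J$ of indices is a difference of two prefixes. So (3) and (2) give
$$\Big|\sum_{v\in V_i\cap J}d_v-\frac1M\sum_{v\in J}d_v\Big|\le6d_1\le\theta D_0.\tag{4}$$
In each block, the low nodes therefore have total degree at most $2\theta D_0$, and the high nodes have total degree at least $(1-2\theta)D_0$.

*Each block has at least $Kd_1$ high nodes.* Let $v$ be the first index with $F_v\ge1-3\theta$. Then $g_\lambda(F_1,F_v)\ge-3\theta$, so $d_1d_v\le W$. The high nodes of index at least $v$ have total degree at least $2\theta D$. By (4), those in a given block have total degree at least $\theta D_0$. Each has degree at most $d_v$, so their number is at least $\theta D_0/d_v\ge KW/d_v\ge Kd_1$.

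*Attaching the low nodes.* Call a high node $u$ full once it has at least $4\theta d_u$ low neighbors. Take the low nodes $v$ one at a time, and join each to $d_v$ distinct high nodes of its block that are not full.

This is always possible. The full nodes of a block have total degree at most $2\theta D_0/(4\theta)=D_0/2$. The other high nodes thus have total degree at least $D_0/4$, and there are at least $D_0/(4d_1)\ge K$ of them. At the end, a high node $u$ has $a_u\le4\theta d_u+1\le5\theta d_u$ low neighbors.

*Weights.* For each high node $u$ we set aside a reserve
$$b_u=\theta\sqrt{Kd_u}\le\theta d_u,$$
which will absorb rounding errors. Let $T_i$ be the sum of $d_u-a_u-b_u$ over the high nodes of $V_i$. The $a_u$ sum to the total degree of the low nodes, so
$$T_i=2\sum_{u\in V_i\text{ high}}d_u-\sum_{u\in V_i}d_u-\sum_{u\in V_i\text{ high}}b_u .$$
By (3), the $T_i$ differ by at most $12d_1$. This is less than the number of high nodes in any block. Put $D_*=\min_iT_i$. We can then choose $\zeta_i\in[0,1]$ so that the weights
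$$w_u=d_u-a_u-b_u-\zeta_i\qquad(u\in V_i\text{ high})$$
sum to exactly $D_*$ in every block. They satisfy $(1-7\theta)d_u\le w_u\le d_u$, and so $D_*\ge(1-9\theta)D_0$.

For each block, partition $[0,1]$ into intervals $I_u$ of length $w_u/D_*$, one for each high node, in index order. By (4),
$$\sup I_u\le\frac{F_u+\theta}{1-9\theta}\le F_u+11\theta.\tag{5}$$

Finally, give each block $V_i$ a *twin* $V_{M+i}$. The twin is a copy with new node names. It inherits the edges at low nodes and the values $d_u,F_u,a_u,b_u,w_u,I_u$ and $\zeta_i$.

### 4.3 Placing the remaining edges

For high nodes $u,v$ in different blocks, put
$$\eta_{uv}=\frac{D_*}k\,\pi(I_u\times I_v).$$
Since $\pi$ has uniform marginals, the sum of $\eta_{uv}$ over the high nodes $v$ of one block is $w_u/k$.

The key point is that these numbers can serve as edge probabilities, although the blocks are small. Suppose $\eta_{uv}>0$. Lemma 2 and (5) give $g_\nu(F_u,F_v)\ge-24\theta$. Hence $g_\lambda(F_u,F_v)\ge-44\theta\ge-\tau$, and so $d_ud_v\le W$. Therefore
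$$k\eta_{uv}\le\frac2\theta\cdot\frac{w_uw_v}{D_*}\le\frac{4W}{\theta D_0}\le\frac4K\le1.\tag{6}$$

**LEMMA 3.** *Between the high nodes of any two distinct blocks $V_i,V_j$ there are $k$ edge-disjoint bipartite graphs $B^1_{ij},\dots,B^k_{ij}$, each with the following properties:*

1. *its number of edges is even;*
2. *each high node $u$ of the two blocks has degree within $b_u/(2k)+1$ of $w_u/k$;*
3. *the matrix with entries $(\mathbf 1[uv\text{ is an edge}]-\eta_{uv})/\sqrt{d_ud_v}$ has operator norm at most $2\theta/k$.*

The proof uses (6) and independent rounding, and is given in Appendix B. Fix such graphs for every unordered pair among the $2M$ blocks.

We now define two random graphs, each on a set $\mathcal B$ of blocks.

- In the *small* graph, $\mathcal B$ contains one block from each pair of twins, chosen uniformly and independently.
- In the *large* graph, $\mathcal B$ contains all $2M$ blocks.

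In both cases, draw independent uniform perfect matchings $\sigma_1,\dots,\sigma_k$ of $\mathcal B$. Insert $B^h_{ij}$ whenever $\sigma_h$ matches $i$ with $j$.

It remains to make the degrees exact. Let $e_u$ be the number of edges just inserted at a high node $u\in V_i$. Since $b_u\ge\theta K\ge200k^2$, we have $|e_u-w_u|\le b_u/2+k\le b_u-1$. The missing degree
$$\rho_u=d_u-a_u-e_u=b_u+\zeta_i+w_u-e_u$$
is therefore an integer in $[1,2b_u]$. Its sum over the block is even, because the block's total degree is even and every inserted graph has an even number of edges.

Let $\bar\rho$ be the largest missing degree in the block, and let $N$ be its number of high nodes. Then
$$\bar\rho^2+\bar\rho\le8\theta^2Kd_1\le N .$$
By the Erdős–Gallai theorem [EG60], a nonincreasing sequence of nonnegative integers with even sum is realized by a simple graph if, for all $t$,
$$\sum_{s\le t}\rho_s\le t(t-1)+\sum_{s>t}\min(\rho_s,t).$$
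For $t\le\bar\rho$, the left side is at most $\bar\rho^2\le N-t$, and the last sum is at least $N-t$. For $t>\bar\rho$, the left side is at most $t(t-1)$. So the missing degrees are realized by a graph on the high nodes of the block. We insert the lexicographically first such graph and call its edges *repair edges*.

Both resulting graphs are simple. The small graph has degree sequence exactly $\mathbf d$, and the large graph has its doubling. The construction also has the following property.

> **Locality.** The neighbor lists of all nodes in $V_i$ are determined by $i$ and $\sigma_1(i),\dots,\sigma_k(i)$, through the same rule in both graphs.

### 4.4 The mixing rate

**LEMMA 4.** *Each of the two random graphs has mixing rate at most $\lambda$ with probability at least $0.99$.*

PROOF. Let $X$ be the average of the permutation matrices of $\sigma_1,\dots,\sigma_k$. Appendix B shows that, with probability at least $0.99$, $X$ has norm at most $\sqrt\theta\le\nu$ on vectors of mean zero. Assume this holds.

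Let $A$ be the adjacency matrix of the graph, and let $f$ be a real vector on its nodes. Write
$$x^2=\sum_{u\text{ high}}d_uf_u^2,\qquad y^2=\sum_{u\text{ low}}d_uf_u^2,\qquad\Phi(f)=\frac{\big(\sum_{u\text{ high}}w_uf_u\big)^2}{|\mathcal B|D_*},$$
with $x,y\ge0$. We split $f^{\mathsf T}Af$ into four parts.

*Main part.* Replace every inserted $B^h_{ij}$ by the weights $\eta_{uv}$. Define $\tilde f$ on $[0,1]\times\mathcal B$ by $\tilde f(s,i)=f_u$ for $s\in I_u$, $u\in V_i$. The weighted edges contribute $D_*\langle\tilde f,(P\otimes X)\tilde f\rangle$, where $P$ is the operator of $\pi$ and $\mathcal B$ carries counting measure.

Both $P$ and $X$ are self-adjoint, fix constants, and have norm at most $\nu$ on functions of mean zero. The same is therefore true of $P\otimes X$. So the contribution differs from $\Phi(f)$ by at most $\nu\sum w_uf_u^2\le\nu x^2$.

*Rounding errors.* The graphs inserted along one matching use disjoint pairs of blocks. By Lemma 3, their errors contribute at most $(2\theta/k)x^2$ in absolute value. The $k$ matchings together contribute at most $2\theta x^2$.

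*Repair edges.* These contribute at most $\sum\rho_uf_u^2\le2\theta x^2$ in absolute value.

*Edges at low nodes.* By Cauchy–Schwarz, these contribute at most $2y\big(\sum a_uf_u^2\big)^{1/2}\le2\sqrt{5\theta}\,xy$ in absolute value.

Altogether,
$$|f^{\mathsf T}Af-\Phi(f)|\le(\nu+4\theta)x^2+2\sqrt{5\theta}\,xy\le z(x^2+y^2),$$
where $z$ is the positive root of $z^2=(\nu+4\theta)z+5\theta$. Since $2(\nu+4\theta)z\le(\nu+4\theta)^2+z^2$, we get
$$z^2\le(\nu+4\theta)^2+10\theta\le\nu^2+20\theta=\lambda^2 .$$
Thus the symmetric matrix $(A_{uv}/\sqrt{d_ud_v})$ is within $\lambda$ of a rank one matrix in operator norm. Its second largest singular value, which is the mixing rate, is at most $\lambda$. □

This proves the existence claim in Theorem 2.

### 4.5 The two graphs look alike

We give the crawler a stronger interface. It knows the $2M$ blocks and all the fixed choices made above. A query to a block $i$ that it has seen returns $\sigma_1(i),\dots,\sigma_k(i)$. A sample returns a block of $\mathcal B$, drawn in proportion to its total degree or to its number of nodes, as the crawler prefers. The seed is a stationary sample. By locality, each original query or sample can be simulated by one operation of this interface.

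Expose $\mathcal B$ and the matchings only as needed. An *exposure* is either a sample or a value $\sigma_h(i)$ that is not yet known. There are at most $U=2qk$ exposures, and $U\le M/2$ by (2). Call an exposure a *repeat* if it returns a block that has been seen, or the twin of one.

Suppose there has been no repeat so far. For a matching exposure, every block of $\mathcal B$ in an unseen twin pair is still available. In either graph, the probability of a repeat is therefore at most $U/(M-U)\le2U/M$.

A sample falls in any given twin pair with probability at most $2/M$. For stationary samples this follows from (4). For uniform samples it follows from (3) with $f=1$, since blocks have more than three nodes. So a sample is also a repeat with probability at most $2U/M$.

Conditioned on not being a repeat, an exposure has the same law in both graphs. An unseen twin pair is chosen, uniformly or with the sampling weights, and then each of its two blocks is equally likely. The two executions can thus be coupled to agree except with probability
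$$U\cdot\frac{4U}M=\frac{16q^2k^2}M\le0.16 .$$

Now suppose a crawler met the guarantee in Theorem 2. By Lemma 4, its output would be at most $5n/4$ with probability at least $2/3-0.01$ on the small graph. On the large graph a correct output is at least $3n/2$, so this probability would be at most $1/3+0.01$. The difference exceeds $0.16$, a contradiction. This completes the proof of Theorem 2. □

## 5. PERFORMANCE FOR ZIPFIAN NETWORKS

The Zipfian distribution of [KLSC14] is $\Pr(d=j)=j^{-2}/H$ for $1\le j\le d_m$, where $H$ is the normalizing constant. We call a degree sequence *Zipfian with cutoff $d_m$* if $d_1\le d_m<n$ and
$$\sum_{v:\,d_v\le j}d_v=\frac nH\log j+O(n)\qquad\text{for all }1\le j\le d_m,\tag{7}$$
with a fixed implied constant. Doubling preserves this property.

Independent draws from the distribution, with one entry adjusted for parity, satisfy (7) with probability $1-O(d_m/n)$. Indeed, the left side has the stated mean and variance at most $nj$. One applies Chebyshev's inequality at $d_m$ and at the powers of two, and uses monotonicity in between.

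**COROLLARY 1.** *Fix $\lambda_0>0$ and $\varepsilon\in(0,1/4]$. Let $\lambda\in[\lambda_0,1)$, and let $\mathbf d$ be Zipfian with cutoff $\Theta(\sqrt n)$, where $n$ is sufficiently large.*

1. *On every graph with degree sequence $\mathbf d$ and mixing rate at most $\lambda$, heavy edge counting estimates $n$ within a factor $1\pm\varepsilon$, with probability $0.9$, from $O(n^{\lambda/(2+2\lambda)}\log n)$ samples. This takes $O(n^{\lambda/(2+2\lambda)}\log^2n/(1-\lambda))$ queries.*
2. *Suppose a crawler achieves this accuracy with probability $2/3$ on all graphs of mixing rate at most $\lambda$ whose degree sequence is $\mathbf d$ or its doubling. Then it needs at least $n^{\lambda/(2+2\lambda)}/(\log n)^{O(1)}$ queries in the worst case.*

*The constants depend only on $\lambda_0$, $\varepsilon$ and the constants in the assumptions on $\mathbf d$.*

PROOF. By (7), $D=(n/H)\log d_m+O(n)$. The quantity $(1-F_u)D$ lies between the left sides of (7) at $j=d_u-1$ and at $j=d_u$, so it equals $(n/H)\log d_u+O(n)$. Hence
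$$d_u=\Theta\big(d_m^{\,1-F_u}\big).\tag{8}$$

Put $s_0=\lambda/(1+\lambda)$. Then
$$g_\lambda(s,s)=(s-s_0)\cdot(1+\lambda)\big(s+\lambda(1-s)\big),$$
and the factor multiplying $s-s_0$ is at least $\lambda$. Also, $g_\lambda(s,t)=(1-\lambda^2)st+\lambda^2(s+t-1)$ does not decrease when $s$ and $t$ are both replaced by their average. So $g_\lambda(F_u,F_v)\ge-\tau$ implies $F_u+F_v\ge2s_0-2\tau/\lambda$.

In the other direction, let $0<\tau\le\lambda/2$ and take the first $u$ with $F_u\ge s_0+\tau/\lambda$. Then $g_\lambda(F_u,F_u)\ge\tau$, and $F_u$ exceeds that threshold by at most $d_m/D=O(1/\log d_m)$. Since $2-2s_0=2/(1+\lambda)$, equation (8) gives
$$W(\tau)=\Omega\big(d_m^{\,2/(1+\lambda)-2\tau/\lambda}\big),\qquad W(-\tau)=O\big(d_m^{\,2/(1+\lambda)+2\tau/\lambda}\big).\tag{9}$$
Note also that $\sqrt n/d_m^{1/(1+\lambda)}=\Theta(n^{\lambda/(2+2\lambda)})$.

Part 1 follows from Theorem 1 and Section 3.1 with $\tau=1/\log n$.

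For part 2, take $\tau=c_1\log\log n/\log n$ with $c_1\ge1$. Then $K\le c_0\log^5n$. By (7), the low nodes hold an $O(\log\log n/\log n)$ share of $D$, with a constant independent of $c_1$. This share is at most $\tau/100$ once $c_1$ is large enough. Finally, $d_m^{2\tau/\lambda}=(\log n)^{O(1)}$, so Theorem 2 and (9) give the claim. □

At $\lambda=1-1/\log n$ we have $n^{\lambda/(2+2\lambda)}=\Theta(n^{1/4})$, and the walk mixes in $O(\log^2n)$ steps. On this class of networks, no crawler improves on [KLSC14] by more than a polylogarithmic factor in the worst case.

The lower bound also covers more generous APIs. The interface of Section 4.5 already reveals the degree of every node seen. A ball of radius $t$ can be listed with at most $k^t$ block queries, and $k$ is polylogarithmic here. So part 2 still holds if each query returns an entire ball of any fixed radius.

### 5.1 Other cutoffs

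The bounds (9) hold for every cutoff $d_m=\Theta(n^\beta)$ with $0<\beta<1$. Fix $\beta$ and $\lambda\in(0,1)$, and let $n$ be large.

If $\beta<(1+\lambda)/2$, the same choices of $\tau$ show that every Zipfian sequence is realized with mixing rate at most $\lambda$. They also show that the query complexity is $n^{1/2-\beta/(1+\lambda)}$ up to polylogarithmic factors.

If $\beta>(1+\lambda)/2$, no Zipfian sequence has such a realization, because (9) contradicts the bound $W(\tau)\le2D/\tau$ of Lemma 1. As $\lambda\to0$, this threshold approaches the structural cutoff $\sqrt n$ of uncorrelated networks [BPV04].

### 5.2 Lazy walks

A lazy walk mixes under the weaker assumption $\lambda_2\le1-\gamma$. For fixed $\gamma\in(0,1)$ and $d_m=\Theta(\sqrt n)$, a polynomial saving remains.

Put $\tau=1/\log n$ and $\xi=\gamma/4-4\tau$. Take a prefix $S$ and a suffix $T$ of the degree order, with stationary masses $1/4-\xi/2$ and $1/4+\xi/2$, up to errors $O(d_m/D)=o(\tau)$. Let $x=e(S,T^c)/D$.

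At most $xD$ edges leave $S\cup T$ from $S$. Since $e(S,T)=(1/4-\xi/2-x+o(\tau))D$, at most $(\xi+x+o(\tau))D$ edges leave it from $T$. The spectral gap forces at least $(\gamma/4-o(\tau))D$ edges to leave. Hence $x\ge\tau$ for large $n$.

By (8), the edges counted by $x$ have degree product $\Omega(d_m^{1+\gamma/4})$. Using this in place of Lemma 1, the proof of Theorem 1 shows that $O(n^{1/4-\gamma/16}\log n)$ samples suffice. The lower bound of Corollary 1 still applies with $\lambda=1-\gamma$. So the optimal exponent under this assumption lies between $1/4-\gamma/(8-4\gamma)$ and $1/4-\gamma/16$.

## 6. CONCLUSIONS

For the Zipfian networks of [KLSC14] and a fixed bound $\lambda$ on the mixing rate, the worst-case cost of size estimation is $n^{\lambda/(2+2\lambda)}$ neighbor-list queries, up to polylogarithmic factors. Counting heavy edges among random walk samples attains this bound, and no adaptive crawler has a better exponent.

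The results are asymptotic, and we have not optimized the constants or the logarithmic factors. For other degree sequences, Theorems 1 and 2 can be far apart, for example when $W(-\tau)$ is much larger than $W(\tau)$. Theorem 2 also excludes sequences in which nodes of bounded degree hold most of the total degree. These cases, and the exact exponent in Section 5.2, are not settled here.

## APPENDIX

## A. VARIANCE OF THE ESTIMATOR

We prove (1), with $\omega$ fixed. Let $x,y$ be independent stationary nodes.

Since $\mathbb E[d_x^{-2}]\le\mathbb E[d_x^{-1}]=n/D$, the relative variance of $\psi_{-1}$ is at most $D/(nr)$. The variable $R$ is binomial, so its relative variance is at most $1/(r\mu)$.

There are $\mu D$ ordered pairs that form heavy edges. Therefore
$$\mathbb E[Y(x,y)]=\frac\mu D,\qquad\mathbb E[Y(x,y)^2]\le\frac\mu{D\omega}.$$
Put $Y_1(u)=\mathbb E[Y(u,y)]$. This equals the number of heavy edges at $u$ divided by $Dd_u$, so it is at most $1/D$. Hence $\mathbb E[Y_1(x)^2]\le\mu/D^2$.

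Two summands of $C$ are independent unless they share a sample. It follows that
$$\mathrm{Var}(C)\le r^2\frac\mu{D\omega}+2r^3\frac\mu{D^2}.$$
Dividing by $\mathbb E^2[C]=r^4\mu^2/D^2$ gives $D/(r^2\mu\omega)+2/(r\mu)$. Adding the three bounds proves (1).

## B. CONCENTRATION IN THE CONSTRUCTION

We use the matrix Bernstein inequality [Tro12, Theorem 1.6]. Its use for graphs with independent edges follows [Oli09]. Let $Z_i$ be independent $n_1\times n_2$ matrices of mean zero with $\|Z_i\|\le\kappa$. Suppose that $\|\sum\mathbb E Z_iZ_i^{\mathsf T}\|$ and $\|\sum\mathbb E Z_i^{\mathsf T}Z_i\|$ are both at most $V$. Then
$$\Pr\Big[\big\|\textstyle\sum Z_i\big\|\ge t\Big]\le(n_1+n_2)\exp\Big(-\dfrac{t^2/2}{V+\kappa t/3}\Big).$$

**Proof of Lemma 3.** Consider the pairs of high nodes $u\in V_i$, $v\in V_j$. Independently for each pair, assign at most one of $k$ colors, each color having probability $\eta_{uv}$. This is possible by (6). The color classes are edge-disjoint, and within one class the edges are independent. Fix a color.

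For the degree of a node $u$, apply the scalar case with $\kappa=1$, $V=d_u/k$ and $t=b_u/(2k)$. Since $b_u^2=\theta^2Kd_u$ and $b_u\le\theta d_u$, the probability of deviating from $w_u/k$ by $t$ or more is at most $2\exp(-\theta^2K/(9k))$.

For the matrix in property 3, each summand has a single nonzero entry, of size at most $\kappa=1/K$. Both variance matrices are diagonal, with entries at most
$$\sum_v\frac{\eta_{uv}}{d_ud_v}\le\frac1{kK}.$$
So the norm exceeds $\theta/k$ with probability at most $2n\exp(-\theta^2K/(3k))$.

Our parameters give $\theta^2K/(9k)\ge10L$, and $q\ge1$ gives $k\le K\le\sqrt D\le n$. Over all colors and nodes, the total failure probability is at most $6nk(2n)^{-10}<1$. Fix an outcome with no failure.

Now delete one edge from each color class of odd size. This changes each degree by at most $1$ and each norm by at most $1/K\le\theta/k$. All three properties follow. □

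**The matchings.** Let $N=|\mathcal B|$, so that $M\le N\le2n$. The matrix $\mathbb EX$ has zero diagonal and all other entries equal to $1/(N-1)$. It acts as $-1/(N-1)$ on vectors of mean zero.

Apply the inequality to $X-\mathbb EX$ with $\kappa=2/k$, $V=4/k$ and $t=\sqrt\theta/2$. The failure probability is at most
$$2Ne^{-k\theta/40}\le4n(2n)^{-10}<0.01 .$$
Outside this event, the norm of $X$ on vectors of mean zero is at most $\sqrt\theta/2+1/(M-1)$. By (2) this is at most $\sqrt\theta$, as required in Lemma 4.
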